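# ClockGreedy: Near-Optimal Private Submodular Knapsack via Private Greedy Orderings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to choose a subset of $n$ items under a budget when the objective is a monotone submodular function of private data, with sensitivity one. The best known polynomial-time $(\varepsilon,\delta)$-differentially private algorithms lose an additive $\tilde O(k^{3/2}/\varepsilon)$, where $k$ is the largest size of a feasible set. The known lower bound is linear in $k$. We close this gap, up to logarithmic factors, at every constant approximation ratio below $1-1/e$. Our randomized algorithm, ClockGreedy, releases an approximately greedy ordering of *all* the items. It makes $\tilde O(n)$ oracle calls and incurs only polylogarithmic error per item. Guarantees of this kind previously required the objective to be a sum over individuals. The same algorithm gives error $\tilde O(k/\varepsilon)$ for $p$-systems and for max–min optimization of up to $\Theta(k/\log k)$ objectives. It also extends private set cover to submodular cover.

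## 1 Introduction

Feature selection, sensor placement and data summarization all ask for a valuable subset of items at a limited total cost. The value of a subset is often a submodular function computed from personal records, so publishing the subset can disclose information about those records.

A private greedy algorithm adds noise to each choice. Composition theorems call for noise of order $\sqrt k/\varepsilon$ in each of $k$ steps, which gives a total error of order $k^{3/2}/\varepsilon$. Gupta et al. (2010) avoided this loss for *decomposable* objectives, which are sums of bounded submodular functions, one per individual. Many objectives do not come in this form. Examples are the log-determinant $\log\det(I+X_S^\top X_S)$ of a set $S$ of features, the joint entropy of those features, and the number of users that a set of capacitated facilities can serve. We show that decomposability is not needed.

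**Private knapsack problem setup.** Let $V$ be a public set of $n\ge2$ items. A dataset $D$ defines a monotone submodular function $f=f_D:2^V\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$, which we access through a value oracle. We write $f(A\mid S)=f(S\cup A)-f(S)$ and $S+i=S\cup\{i\}$. The objective has *sensitivity one*:
$$|f_D(S)-f_{D'}(S)|\le1\quad\text{for all }S\subseteq V\text{ and all neighboring }D,D'.$$
An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private (DP) if $\Pr\{\mathcal A(D)\in E\}\le e^\varepsilon\Pr\{\mathcal A(D')\in E\}+\delta$ for all neighbors and all events $E$. Given public costs $c_i>0$ and a budget $b$, the goal is to privately maximize $f(S)$ subject to $c(S)=\sum_{i\in S}c_i\le b$.

We take $\varepsilon,\delta\in(0,1]$ and an accuracy parameter $\gamma\in(0,1/10]$. We assume a public bound $H\ge2$ on the singleton values, and Section 3.5 shows how to obtain one privately. The notation $\tilde O$ hides polylogarithmic factors.

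**The knapsack problem as an ordering problem.** Zadicario and Milo (2026) obtain ratio $1-1/e$ with error $\tilde O(k^{3/2}/\varepsilon)$, and they note the gap of $\tilde O(\sqrt k)$ to the lower bounds. For unit costs, Chaturvedi et al. (2023, Theorem 5) show that any ratio $\alpha\ge4\delta/(e^\varepsilon-1)$ requires error $\Omega(\alpha k\varepsilon^{-1}\log(\varepsilon/\delta))$ when $n\ge k(e^\varepsilon-1)/\delta$. We approach the gap through a more demanding task: release one ordering of $V$ in which every prefix is competitive for its cost. A knapsack solution then consists of a few guessed items and a prefix.

**Our Contributions.** We give an algorithm, ClockGreedy, for the ordering task. It rests on three observations.

1. Measure gains against a slightly subsampled copy of the selected set. One individual then changes the gains of the selected items by a vector of bounded Euclidean norm, however many items there are.
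2. Run the greedy search in continuous time, with rates exponential in the gains. An item that arrives at time $t$ could then have arrived at any earlier time with at least the same likelihood. This turns the first observation into a bound on the privacy loss of the whole trajectory.
3. The process can be simulated by inspecting random candidates and drawing polylogarithmically many samples of each candidate's gain.

Our main result is an $(\varepsilon,\delta)$-DP ordering for which, with probability $1-\delta$, every prefix $S$ and every nonempty set $O$ satisfy
$$f(S)\ \ge\ \Big(1-e^{-(1-4\gamma)\,c(S)/c(O)}\Big)\big(f(O)-\nu|O|\big),\qquad \nu=\tilde O\big(1/(\gamma^2\varepsilon)\big).$$
For the knapsack problem this gives ratio $1-1/e-6\gamma$ with error $\tilde O(k/(\gamma^2\varepsilon))$. Here $k$ can even be replaced by the size of an optimal solution. For constant $\gamma$ the error matches the lower bound up to logarithmic factors. No ratio above $1-1/e$ is possible in polynomial time unless P = NP (Feige, 1998).

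## 2 Related work

**Private submodular maximization.** Gupta et al. (2010) repeat the exponential mechanism (McSherry and Talwar, 2007). Their privacy analysis uses the fact that one individual's marginal gains telescope. Chaturvedi et al. (2021) and Ghazi et al. (2024) extend this approach to matroids and to pure privacy, still for decomposable objectives.

For general objectives of bounded sensitivity, Mitrovic et al. (2017) obtain error $\tilde O(k^{3/2}/\varepsilon)$ under cardinality and $p$-extendible constraints. The private threshold algorithm of Chaturvedi et al. (2023) shows the same divide, with error of order $k$ for decomposable objectives and $k^{3/2}$ otherwise. The closest work to ours is that of Zadicario and Milo (2026). Hou et al. (2026) study the private max–min problem.

**Greedy search and sampling.** Our outer loop is the decreasing-threshold method of Badanidiyuru and Vondrák (2014). The specification of our inner step resembles the threshold sampling of Fahrbach et al. (2019). Inspecting random candidates is the idea of Stochastic-Greedy (Mirzasoleiman et al., 2015).

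Our continuous-time process is a form of cooperative sequential adsorption (Evans, 1993). We simulate it with Poisson thinning (Lewis and Shedler, 1979) and the Poisson estimator of an exponential (Beskos et al., 2006). Dughmi et al. (2017) also implement exponential weights from samples.

## 3 ClockGreedy: A Private Ordering Algorithm

We first reduce the ordering task to a subroutine that we call a sweep. We then analyze an ideal sweep in continuous time and implement it by sampling.

### 3.1 Threshold Greedy Search

Algorithm 1 takes costs scaled to lie in $[1,C]$, a public downward-closed family $\mathcal I$ of feasible sets, and a public starting set $Y\in\mathcal I$. An item $i$ is *addable* to $S$ if $i\notin S$ and $S+i\in\mathcal I$. The parameters are
$$K=\lceil\log_{1+\gamma}(CH)\rceil,\qquad N=K(1+\lfloor\log_2C\rfloor),\qquad \kappa=1-4\gamma,$$
$$L=2\ln\frac{1100\,nN}{\delta},\qquad \nu=\frac{28\,L^{5/2}\sqrt{1+\ln C}}{\gamma^2\varepsilon}.$$

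> **Algorithm 1: ClockGreedy**
>
> **Input:** Objective $f$, costs $c_i\in[1,C]$, family $\mathcal I$, starting set $Y$.
> **Output:** A sequence of items.
>
> 1. Set $S=Y$.
> 2. For $r=K-1,\dots,0$, perform the following *round*.
>    - Set $\theta=(1+\gamma)^r\nu/C$, and set $\tau_i=\max\{\theta c_i,\nu\}$ for every $i$.
>    - For $\ell=0,\dots,\lfloor\log_2C\rfloor$, set $T=2^\ell\max\{\theta,\nu\}$ and $U=\{i\notin S:T\le\tau_i<2T\}$. Append the output of Sweep$(S,U,T)$ to $S$.
> 3. Return the appended items in order.

There are $N$ sweeps. Sweep$(R,U,T)$ returns a sequence $B$ of distinct items of $U$ with $R\cup B\in\mathcal I$. Its *promise* is that $f(i\mid R)\le(1+\gamma)\tau_i$ for every $i\in U$ addable to $R$. It *succeeds* if both of the following hold.

- **(S1)** Every prefix $B'$ of $B$ has $f(B'\mid R)\ge(1-3\gamma)\sum_{i\in B'}\tau_i$.
- **(S2)** Every $i\in U$ addable to $R\cup B$ has $f(i\mid R\cup B)\le\tau_i$.

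Let $i_1,\dots,i_q$ be the output of Algorithm 1 and let $S_j=Y\cup\{i_1,\dots,i_j\}$. Let $\theta(j)$ be the value of $\theta$ when $i_j$ was appended.

**Lemma 1.** *The promise of a sweep holds whenever all earlier sweeps have succeeded. If all sweeps succeed, then the following hold.*

*(a) If a round starts at $S_a$ and $j\ge a$, then $f(S_j)-f(S_a)\ge(1-3\gamma)\sum_{a<s\le j}\theta(s)c_{i_s}$.*

*(b) If a round with parameter $\theta$ starts at $S_a$, then $f(i\mid S_a)\le\max\{(1+\gamma)\theta c_i,\nu\}$ for every $i$ addable to $S_a$.*

*(c) Every $i$ addable to $S_q$ has $f(i\mid S_q)\le\nu$.*

*Proof.* In the first round $(1+\gamma)\theta\ge H$, so (b) holds. In a later round, an item addable to $S_a$ was also addable at the end of its sweep in the preceding round, because $\mathcal I$ is downward closed. Then (S2) and submodularity give (b). This argument uses only earlier sweeps. By submodularity, (b) implies the promise of every sweep in the round.

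Part (c) follows in the same way, since every $\tau_i$ equals $\nu$ in the last round. Summing (S1) over sweeps gives (a). ∎

### 3.2 Greedy Search in Continuous Time

Let $\mathcal J\subseteq2^U$ be a nonempty downward-closed family and let $h:2^U\to\mathbb R$. The *$h$-process* $(B_t)_{t\in[0,1]}$ starts at $\emptyset$. In state $B$ it adds item $i$ at rate
$$\lambda_i(B)=\begin{cases}e^{h(i\mid B)}&\text{if }i\notin B\text{ and }B+i\in\mathcal J,\\0&\text{otherwise.}\end{cases}$$
Let $\Lambda(B)=\sum_i\lambda_i(B)$. If $h$ is submodular, then each $\lambda_i$ is nonincreasing under inclusion, and so is $\Lambda$.

**Lemma 2.** *If $h$ is submodular, then for every $B\in\mathcal J$, $i\in B$ and $t\in(0,1]$,*
$$t\,\lambda_i(B-i)\Pr\{B_t=B-i\}\le\Pr\{B_t=B\}.$$

*Proof.* A trajectory with $B_t=B$ is specified by its arrival times $s\in(0,t)^B$. The product of its jump rates telescopes, so its density is
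$$w_B(s)=\exp\Big(h(B)-h(\emptyset)-\int_0^t\Lambda(\{j\in B:s_j\le u\})\,du\Big).$$
Deleting $i$ from the sets inside the integral can only increase $\Lambda$. Hence $w_B(s)\ge\lambda_i(B-i)\,w_{B-i}(s_{-i})$ for every $s_i\in(0,t)$. Integrating over $s$ proves the lemma. ∎

We now compare $h$ with a second set function $h'$. Write $d_i(B)=h(i\mid B)-h'(i\mid B)$. Let $Z$ be the log-likelihood ratio of the trajectory under $h$ against $h'$.

**Lemma 3.** *Let $h$ be submodular with $\Lambda(\emptyset)\le e^{5L}$, and suppose that*
$$\sum_{i\in B}d_i(B-i)^2\le\sigma^2\quad\text{for every }B\in\mathcal J.\tag{1}$$
*Put $a=6L\sigma^2$. If $\omega\ge1$ and $\omega^2a\le1/4$, then $\mathbb E\,e^{\omega Z/2}\le e^{2\omega^2a}$ under the $h$-process.*

*Proof.* Let $\psi(B)=\sum_i\lambda_i(B)d_i(B)^2$ and $A=\int_0^1\psi(B_t)\,dt$. We first bound the mean of $A$. Lemma 2 and (1) give
$$\mathbb E\,\psi(B_t)=\sum_{B\in\mathcal J}\sum_{i\in B}\Pr\{B_t=B-i\}\,\lambda_i(B-i)\,d_i(B-i)^2\le\frac{\sigma^2}{t}.$$
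Condition (1) also gives $|d_i(B)|\le\sigma$ whenever $\lambda_i(B)>0$, so $\psi\le\sigma^2e^{5L}$. Therefore
$$\mathbb EA\le\sigma^2\int_0^1\min\{e^{5L},1/t\}\,dt=\sigma^2(1+5L)\le a.$$

The same bound holds from any starting state $B_0\in\mathcal J$. Indeed, the process started at $B_0$ is the process of the submodular function $h(B_0\cup\cdot)$ on the contracted family. Its total rate is no larger, and the sum in (1) only loses terms.

We now use the argument of Khas'minskii (1959). Applying the Markov property from the last time backwards gives
$$\mathbb EA^j=j!\int_{0<t_1<\dots<t_j<1}\mathbb E\prod_{s=1}^j\psi(B_{t_s})\,dt_1\cdots dt_j\le j!\,a^j.$$
Thus $\mathbb E\,e^{2\omega^2A}\le(1-2\omega^2a)^{-1}$.

It remains to relate $Z$ to $A$. Evaluating each $d_i$ and $\lambda_i$ at the current state, we have
$$Z=\sum_{\text{jumps}}d_i-\int_0^1\sum_i\lambda_i(1-e^{-d_i})\,dt.$$
Let $M$ be the likelihood ratio of the process with rates $\lambda_ie^{\omega d_i}$ against the $h$-process. Then $\mathbb EM=1$, and
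$$\omega Z-\ln M=\int_0^1\sum_i\lambda_i\big[e^{\omega d_i}-1+\omega(e^{-d_i}-1)\big]dt\le(\omega^2+\omega)A\le2\omega^2A.$$
Here we used $\omega\sigma\le1$ and the inequality $e^x\le1+x+x^2$ for $|x|\le1$. By Cauchy–Schwarz,
$$\mathbb E\,e^{\omega Z/2}\le(\mathbb EM)^{1/2}\big(\mathbb E\,e^{2\omega^2A}\big)^{1/2}\le(1-2\omega^2a)^{-1/2}\le e^{2\omega^2a}.\qquad∎$$

### 3.3 Using Subsampled Gains in a Sweep

For the exact gains of $f$, sensitivity one bounds each term of (1), which gives only $\sigma^2=O(|B|)$. Subsampling removes the factor $|B|$.

Fix a sweep $(R,U,T)$. For $B\subseteq U$, let $B^\circ$ contain each item of $B$ independently with probability $1-\gamma$. Define
$$g(B)=\frac{\mathbb Ef(R\cup B^\circ)}{1-\gamma},\qquad\text{so that}\qquad g(i\mid B)=\mathbb Ef(i\mid R\cup B^\circ)\quad\text{for }i\notin B.$$
The function $g$ is submodular.

**Lemma 4.** *If $g$ and $g'$ come from neighboring datasets, then every $B\subseteq U$ satisfies*
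$$\sum_{i\in B}\big(g(i\mid B-i)-g'(i\mid B-i)\big)^2\le\frac1{\gamma(1-\gamma)}.$$

*Proof.* Let $\phi=f_D(R\cup B^\circ)-f_{D'}(R\cup B^\circ)$, so that $|\phi|\le1$. The variables
$$\chi_i=\frac{\mathbf 1\{i\in B^\circ\}-(1-\gamma)}{\sqrt{\gamma(1-\gamma)}},\qquad i\in B,$$
are orthonormal. Conditioning on whether $i\in B^\circ$ gives
$$\mathbb E[\phi\chi_i]=\sqrt{\gamma(1-\gamma)}\,\big(g(i\mid B-i)-g'(i\mid B-i)\big).$$
The claim is now Bessel's inequality. ∎

The *ideal sweep* runs the $h$-process on $\mathcal J=\{B\subseteq U:R\cup B\in\mathcal I\}$ with
$$h(B)=\eta\Big(g(B)-(1-\gamma)\sum_{i\in B}\tau_i\Big),\qquad\eta=\frac{L}{\gamma T}.$$
It returns the items in order of arrival. Under the promise, every rate satisfies
$$\lambda_i(B)\le e^{2\eta\gamma\tau_i}\le e^{4L}.\tag{2}$$

### 3.4 Efficient Private Ordering by Random Candidates and Sampled Gains

The ideal rates involve expectations that the oracle does not provide. Algorithm 2 inspects random candidates and replaces each rate by an unbiased estimate.

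> **Algorithm 2: Sweep$(R,U,T)$**
>
> 1. Set $B=\emptyset$, $\mu=9L^3/\gamma^2$ and $\rho(t)=15L/(t+e^{-4L})$.
> 2. Draw a Poisson process on $[0,1]$ with intensity $|U|\rho(t)$.
> 3. At each of its points $t$, in increasing order, draw $i\in U$ uniformly. If $i$ is addable to $R\cup B$, do the following.
>    - Draw $J\sim\mathrm{Poisson}(\mu)$ and independent samples $X_1,\dots,X_J$ of $f(i\mid R\cup B^\circ)$.
>    - Set $\hat\lambda=e^{-\eta(1-\gamma)\tau_i}\prod_{s\le J}(1+\eta X_s/\mu)$.
>    - Append $i$ to $B$ with probability $\min\{1,\hat\lambda/\rho(t)\}$.
> 4. Return $B$.

Note that $\int_0^1\rho(t)\,dt=15L\ln(1+e^{4L})\le75L^2$.

**Lemma 5.** *Let $\zeta=77nL^2e^{-L}$. Under the promise, Algorithm 2 and the ideal sweep can be coupled so that, with probability at least $1-\zeta$, they return the same sequence and succeed.*

*Proof.* We first show that the ideal sweep succeeds. Realize it with independent standard exponential clocks $E_i$, where item $i$ arrives when $\int_0^t\lambda_i(B_u)\,du$ reaches $E_i$. Rates never increase along a trajectory, so $t\lambda_i(B_t)\le E_i$ at all times. Hence, except with probability $ne^{-L}$,
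$$t\,\lambda_i(B_t)\le L\quad\text{for all }i\text{ and }t.\tag{3}$$
An item violating (S2) would have $g(i\mid B_1)\ge f(i\mid R\cup B_1)>\tau_i$. Its final rate would exceed $e^L$, contradicting (3).

An item with $g(i\mid B_t)<(1-2\gamma)\tau_i$ has rate at most $e^{-L}$. So, except with probability $ne^{-L}$, no item arrives with so small a gain. Monotonicity then gives, for every prefix $B'$,
$$f(B'\mid R)\ge(1-\gamma)\big(g(B')-g(\emptyset)\big)\ge(1-\gamma)(1-2\gamma)\sum_{i\in B'}\tau_i.$$
This implies (S1).

Next we compare the two processes. For an addable item $i$, put $\lambda=\lambda_i(B)$ and $x=\eta X_1/\mu$. The promise gives $0\le X_1\le3T$, so $0\le x\le\gamma/(3L^2)$. The Poisson generating function gives $\mathbb E\hat\lambda=\lambda$ and
$$\mathbb E(\hat\lambda/\lambda)^L=\exp\big(\mu\,\mathbb E[(1+x)^L-1-Lx]\big)\le\exp\big(\mu L^2\,\mathbb Ex^2\big)\le e^L.$$

Algorithm 2 adds $i$ at rate $\tilde\lambda=\mathbb E\min\{\hat\lambda,\rho(t)\}\le\lambda$. We couple the processes so that, while they agree, both add $i$ at rate $\tilde\lambda$ and the ideal process alone adds it at rate $\lambda-\tilde\lambda$. As long as the inequality in (3) holds, (2) gives $(t+e^{-4L})\lambda\le2L$, and hence $e^2\lambda\le\rho(t)$. Consequently
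$$\lambda-\tilde\lambda=\mathbb E(\hat\lambda-\rho(t))_+\le\frac{\mathbb E\hat\lambda^L}{\rho(t)^{L-1}}\le e^{-L}\rho(t).$$
The probability that the processes separate before (3) fails is therefore at most $75nL^2e^{-L}$. Adding the three failure probabilities proves the lemma. ∎

Call Algorithm 1 with ideal sweeps the *ideal run*. Applying Lemmas 1 and 5 sweep by sweep gives the following on every dataset.

$(\ast)$ *With probability at least $1-N\zeta$, the actual and ideal runs agree, all promises hold, and all sweeps succeed.*

Since $L^2e^{-L/2}\le16/e^2$, our choice of $L$ gives $6N\zeta\le\delta$.

**Theorem 6 (Correctness of ClockGreedy).** *With probability at least $1-\delta$, the conclusions of Lemma 1 hold. Suppose that $\mathcal I=2^V$, and extend the output to an ordering of $V\setminus Y$ by appending the remaining items in a fixed public order. On the same event, every $j$ and every nonempty $O\subseteq V$ satisfy*
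$$f(S_j\mid Y)\ge\Big(1-e^{-\kappa\,c(S_j\setminus Y)/c(O)}\Big)\big(f(O\mid Y)-\nu|O|\big).\tag{4}$$
*If, moreover, all costs are one and $Y=\emptyset$, then every $j$ satisfies*
$$f(S_j)\ge\kappa j\Big(\max_if(i\mid S_j)-\nu\Big).\tag{5}$$

*Proof.* The first claim follows from $(\ast)$.

For (4), let $W=f(O\cup Y)-\nu|O|$. We may assume $W>f(Y)$, since otherwise (4) is trivial. Suppose a round with parameter $\theta$ starts at $S_a$. Submodularity and Lemma 1(b) give
$$W-f(S_a)\le\sum_{o\in O}f(o\mid S_a)-\nu|O|\le(1+\gamma)\theta\,c(O).$$
Let $S_j$ be reached in this round. Since $1-3\gamma\ge\kappa(1+\gamma)$, Lemma 1(a) gives
$$f(S_j)-f(S_a)\ge\kappa\,\frac{c(S_j\setminus S_a)}{c(O)}\,\big(W-f(S_a)\big).$$
It follows that
$$(W-f(S_j))_+\le e^{-\kappa\,c(S_j\setminus S_a)/c(O)}\,(W-f(S_a))_+.$$
Chaining this inequality over the rounds proves (4) for $j\le q$. For $j>q$, Lemma 1(c) gives $f(S_j)\ge f(S_q)\ge W$.

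For (5), let $1\le j\le q$. The parameters $\theta(s)$ are nonincreasing, so Lemma 1(a) gives $f(S_j)\ge\kappa j(1+\gamma)\theta(j)$. Lemma 1(b) gives $\max_if(i\mid S_j)\le(1+\gamma)\theta(j)+\nu$, and (5) follows. For $j>q$, the right side of (5) is nonpositive by Lemma 1(c). ∎

**Theorem 7 (Privacy of ClockGreedy).** *For every downward-closed $\mathcal I$, the sequence returned by ClockGreedy is $(\varepsilon,\delta)$-DP.*

*Proof.* Fix neighbors $D,D'$. Let $P,P'$ be the laws of the ideal runs, including all arrival times. Their log-likelihood ratio is $Z=\sum_sZ_s$, where $Z_s$ is the log-likelihood ratio of sweep $s$ given the past.

Suppose the promise of sweep $s$ holds for $f_D$. By (2), the total rate is at most $ne^{4L}\le e^{5L}$. By Lemma 4, condition (1) holds with $\sigma^2=2L^2/(\gamma^3T_s^2)$. So Lemma 3 applies with $a_s=12L^3/(\gamma^3T_s^2)$.

The scales $T_s$ are deterministic. A round contributes at most $\frac43\max\{\theta,\nu\}^{-2}$ to $\sum_sT_s^{-2}$. At most $1+2\gamma^{-1}\ln C$ rounds have $\theta<\nu$, and the contributions of the other rounds decrease geometrically. Therefore
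$$\sum_sT_s^{-2}\le\frac4{3\nu^2}\Big(1+\frac{2\ln C}\gamma+\frac2\gamma\Big)\le\frac{4(1+\ln C)}{\gamma\nu^2},\qquad\text{and so}\qquad\sum_sa_s\le\frac{\varepsilon^2}{16L^2}.$$

Take $\omega=2L/\varepsilon$, and let $\mathcal E$ be the event that all promises hold for $f_D$. Each promise is determined before its sweep begins. Applying Lemma 3 conditionally, from the last sweep to the first, gives
$$\mathbb E_P\big[e^{\omega Z/2}\mathbf 1_{\mathcal E}\big]\le\exp\Big(2\omega^2\sum_sa_s\Big)\le e^{1/2}.$$
Markov's inequality and $(\ast)$ give $P\{Z>\varepsilon\}\le e^{1/2-L}+N\zeta\le2N\zeta$. Thus $P(E)\le e^\varepsilon P'(E)+2N\zeta$ for every event $E$.

Finally, on each dataset the actual output is within total variation $N\zeta$ of the ideal output. The additive privacy parameter is therefore at most $(3+e^\varepsilon)N\zeta\le\delta$. ∎

**Theorem 8 (Upper bound on the number of oracle calls).** *ClockGreedy makes $O(nL^5\gamma^{-3}\log(CH))$ value and feasibility queries in expectation.*

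*Proof.* The sets $U$ within a round are disjoint, so a round inspects at most $75nL^2$ candidates in expectation. Each inspection takes one feasibility query and at most $2\mu$ value queries in expectation. There are $K$ rounds. ∎

### 3.5 Practical Considerations for Implementing ClockGreedy

The bound $H$ may be very loose, since $\nu$ depends on it only through $\log\log H$. If no bound is known, one can release
$$\max\Big\{2,\ \max_if(\{i\})+\mathrm{Lap}(1/\varepsilon)+1+\varepsilon^{-1}\ln(1/\delta)\Big\}.$$
Except with probability $\delta$, this is a valid bound for $D$ and all its neighbors, which is all that the proof of Theorem 7 needs. The release adds $(\varepsilon,\delta)$ to the privacy cost.

We assume exact real arithmetic and exact sampling from standard distributions. We have not optimized constants or logarithmic factors.

## 4 Applications

Two of the applications guess a parameter and keep the best outcome. We use the following consequence of the method of Liu and Talwar (2019). Its proof is in Appendix A.

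**Lemma 9.** *Consider $G$ algorithms that are each $(\varepsilon/6,\delta')$-DP, where $\delta'=\gamma\delta/(12G)$, and a score of sensitivity one on their outputs. There is an $(\varepsilon,\delta)$-DP procedure that makes $3G/\gamma$ runs in expectation and returns the output of one run. If some algorithm scores at least $u$ with probability at least $1-\delta'$, then the procedure scores at least $u-12\varepsilon^{-1}\ln(9G/\gamma^2)$ with probability at least $1-\gamma$.*

**Knapsack constraints.** We use partial enumeration (Sviridenko, 2004), with the two-item argument of Kulik et al. (2021) and Feldman et al. (2023). A third guessed item fixes the scale of the costs.

**Theorem 10 (Private knapsack).** *For arbitrary positive costs there is an $(\varepsilon,\delta)$-DP algorithm that makes $\tilde O(n^4/\gamma^4)$ oracle calls in expectation and returns a set $S$ with $c(S)\le b$. For every optimal solution $O$,*
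$$\mathbb Ef(S)\ge\Big(1-\frac1e-6\gamma\Big)f(O)-O\Big(\frac{|O|}{\gamma^2\varepsilon}\log^3\frac{n\log H}{\gamma\delta}\Big).$$

*Proof.* There are two kinds of guesses, and at most $n^3$ in total. A guess of the first kind is a feasible set of at most two items, and we return that set. A guess of the second kind is a feasible triple $Y+z$ with a marked item $z$.

For a triple, let $b'=b-c(Y+z)$ and $V'=\{i\notin Y+z:c_i\le\min\{c_z,b'\}\}$. If $c(V')\le b'$, we return $Y\cup V'$. Otherwise we order $V'$ by Theorem 6, starting from $Y$, with privacy parameters $(\varepsilon/6,\delta')$ and costs
$$\tilde c_i=\max\{1,\ nc_i/(\gamma b')\}\in[1,n/\gamma].$$
We return $Y\cup A$, where $A$ is the shortest prefix with $c(A)\ge b'$. This set is feasible because $c(A)<b'+c_z$. Each guess is private by Theorem 7, and we combine the guesses by Lemma 9 with score $f$.

If $|O|\le2$, then $O$ is itself a guess. Otherwise let $y_1$ maximize $f(\{y\})$ over $O$, and let $y_2$ maximize $f(y\mid\{y_1\})$ over $O-y_1$. Put $Y=\{y_1,y_2\}$, let $z$ be a most expensive item of $O\setminus Y$, and let $O'=O\setminus(Y+z)$. By submodularity $f(z\mid O-z)\le f(Y)/2$, so
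$$f(O'\mid Y)\ge f(O)-\tfrac32f(Y).$$

For this guess $O'\subseteq V'$ and $c(O')\le b'$. If we order $V'$, then $\tilde c(O')\le(1+\gamma)n/\gamma$ and $\tilde c(A)\ge n/\gamma$. Let $\alpha=1-e^{-(1-5\gamma)}$, so that $1-1/e-5\gamma\le\alpha<2/3$. By (4), with probability at least $1-\delta'$ the returned set has value at least
$$f(Y)+\alpha\big(f(O)-\tfrac32f(Y)\big)-\nu|O|\ \ge\ \alpha f(O)-\nu|O|.$$
The same bound holds by monotonicity if $O'=\emptyset$ or if we return $Y\cup V'$.

Here $L$ and $\ln C$ are both $O(\log(n\log H/(\gamma\delta)))$. Lemma 9 and $f\ge0$ complete the proof. ∎

**Independence systems.** For an integer $p\ge1$, a downward-closed family is a *$p$-system* if, within every set, the sizes of any two maximal feasible subsets differ by a factor of at most $p$.

**Corollary 11.** *Run ClockGreedy on a $p$-system with unit costs and $Y=\emptyset$. With probability at least $1-\delta$, every feasible $O$ satisfies*
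$$f(S_q)\ge\frac{1-4\gamma}{p+1}\big(f(O)-\nu|O|\big).$$

*Proof.* We use the standard charging argument (see Calinescu et al., 2011). Let $O_j$ consist of the items of $O\setminus S_q$ that are not addable to $S_j$. These sets increase with $j$. The set $S_j$ is a maximal feasible subset of $S_j\cup O_j$, so $|O_j|\le pj$.

List $O_q$ in the order in which its items enter the sets $O_j$. The $\ell$-th item is addable to $S_{j-1}$ for $j=\lceil\ell/p\rceil\le q$. By Lemma 1(b), its gain at $S_q$ is at most $(1+\gamma)\theta(j)+\nu$. Every other item of $O$ has gain at most $\nu$, by Lemma 1(c). Hence, by Lemma 1(a),
$$f(O)\le f(S_q)+p(1+\gamma)\sum_{j\le q}\theta(j)+\nu|O|\le\Big(1+\frac p\kappa\Big)f(S_q)+\nu|O|.\qquad∎$$

**Submodular cover.** Let $f$ be integer valued with $f(V)\ge1$. A *cover* is a set $S$ with $f(S)=f(V)$ (Wolsey, 1982). As in the private set cover model of Gupta et al. (2010), only an ordering is published. The cover it represents consists of the items with nonzero gain in that order. These items form a cover by submodularity.

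**Corollary 12.** *Let $O$ be a smallest cover. With probability at least $1-\delta$, the unit-cost ordering of Theorem 6 with $Y=\emptyset$ represents a cover of size $O(\ln f(V)+\nu)\cdot|O|$.*

*Proof.* By (4), at most $1+\nu|O|$ units of value remain after the first $\lceil|O|\ln f(V)/\kappa\rceil$ positions. Each later item of nonzero gain removes at least one unit. ∎

**Max–min objectives.** Let $f^1,\dots,f^m$ each satisfy the assumptions of Section 1. One individual may affect all of them. For $k\le n$, let $\mathrm{OPT}=\max_{|O|\le k}\min_jf^j(O)$. Some restriction on $m$ is needed even without privacy (Krause et al., 2008).

**Theorem 13 (Private max–min).** *If $k\ge3m(1+\ln m)/\gamma^3$, there is an $(\varepsilon,\delta)$-DP algorithm that returns a set $S$ with $|S|\le k$ and*
$$\mathbb E\min_jf^j(S)\ge\Big(1-\frac1e-13\gamma\Big)\mathrm{OPT}-\tilde O\Big(\frac k{\gamma^4\varepsilon}\Big).$$
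*It evaluates each objective $\tilde O(n/\gamma^6)$ times in expectation.*

The proof is in Appendix B.

## 5 Conclusion and Future Work

An approximately greedy ordering of any monotone submodular function of sensitivity one can be released with polylogarithmic error per item and nearly linearly many oracle calls. At every constant ratio below $1-1/e$, this determines the additive error of private submodular knapsack up to logarithmic factors. The same holds for $p$-systems and max–min objectives at the ratios stated above, since both problems contain the single-objective cardinality problem.

Our results use $\delta>0$ and a positive slack $\gamma$. They do not determine the knapsack error at ratio exactly $1-1/e$ or under pure privacy. We have also not treated non-monotone objectives. Lemmas 2–4 do not use monotonicity, but the implementation of a sweep does.

## References

- A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. *SODA*, 2014.
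- A. Beskos, O. Papaspiliopoulos, G. Roberts, and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B*, 2006.
- G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.
- A. Chaturvedi, H. L. Nguyen, and L. Zakynthinou. Differentially private decomposable submodular maximization. *AAAI*, 2021.
- A. Chaturvedi, H. L. Nguyen, and T. Nguyen. Streaming submodular maximization with differential privacy. *ICML*, 2023. Theorem numbering follows arXiv:2210.14315.
- C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. *FOCS*, 2010.
- S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.
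- J. W. Evans. Random and cooperative sequential adsorption. *Rev. Mod. Phys.*, 1993.
- M. Fahrbach, V. Mirrokni, and M. Zadimoghaddam. Submodular maximization with nearly optimal approximation, adaptivity and query complexity. *SODA*, 2019.
- U. Feige. A threshold of ln n for approximating set cover. *JACM*, 1998.
- M. Feldman, Z. Nutov, and E. Shoham. Practical budgeted submodular maximization. *Algorithmica*, 2023.
- B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, and A. Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. *ICML*, 2024.
- A. Gupta, K. Ligett, F. McSherry, A. Roth, and K. Talwar. Differentially private combinatorial optimization. *SODA*, 2010.
- T. Hou, Y. Wang, Y. Wang, C. Chen, M. Zhao, and F. Dang. Multi-objective submodular maximization with differential privacy. arXiv:2606.05596, 2026.
- P. Kairouz, S. Oh, and P. Viswanath. The composition theorem for differential privacy. *ICML*, 2015.
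- R. Z. Khas'minskii. On positive solutions of the equation 𝔄u + Vu = 0. *Theory Probab. Appl.*, 1959.
- A. Krause, H. B. McMahan, C. Guestrin, and A. Gupta. Robust submodular observation selection. *JMLR*, 2008.
- A. Kulik, R. Schwartz, and H. Shachnai. A refined analysis of submodular greedy. *Oper. Res. Lett.*, 2021.
- P. Lewis and G. Shedler. Simulation of nonhomogeneous Poisson processes by thinning. *Naval Res. Logist. Q.*, 1979.
- J. Liu and K. Talwar. Private selection from private candidates. *STOC*, 2019.
- F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondrák, and A. Krause. Lazier than lazy greedy. *AAAI*, 2015.
- M. Mitrovic, M. Bun, A. Krause, and A. Karbasi. Differentially private submodular maximization: Data summarization in disguise. *ICML*, 2017.
- M. Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. *Oper. Res. Lett.*, 2004.
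- R. Udwani. Multi-objective maximization of monotone submodular functions with cardinality constraint. *NeurIPS*, 2018.
- L. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 1982.
- R. Zadicario and T. Milo. Differentially private submodular maximization with a knapsack constraint. arXiv:2606.14951, 2026.

## Appendix A. Proof of Lemma 9

A *trial* runs a uniformly chosen algorithm and attaches to its output the score plus $\mathrm{Lap}(6/\varepsilon)$ noise. A trial is $(\varepsilon/3,\delta')$-DP. We perform independent trials, stop after each with probability $\xi=\gamma/(3G)$, and return the output with the highest noisy score.

Liu and Talwar (2019) prove that this procedure is $3\varepsilon_0$-DP when a trial is $(\varepsilon_0,0)$-DP. Fix two neighboring datasets. The two laws of a trial can each be changed by at most $\delta'$ in total variation so that they are within a factor $e^{\varepsilon/3}$ of each other on every event (Kairouz et al., 2015). The expected number of trials is $1/\xi$, so this changes each output law by at most $\delta'/\xi$. The procedure is therefore $(\varepsilon,(1+e^\varepsilon)\delta'/\xi)$-DP, and $(1+e^\varepsilon)\delta'/\xi\le\delta$.

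For utility, there are three bad events.

- The good algorithm is never chosen. This has probability at most $\xi G=\gamma/3$.
- Its first run scores below $u$. This has probability at most $\delta'\le\gamma/3$.
- Some noise variable exceeds $w=6\varepsilon^{-1}\ln(9G/\gamma^2)$ in absolute value. This has probability at most $\xi^{-1}e^{-\varepsilon w/6}=\gamma/3$.

If none of them occurs, the returned output scores at least $u-2w$. ∎

## Appendix B. Proof of Theorem 13

As in Chekuri et al. (2010) and Udwani (2018), we first select items until all remaining gains are small. Like Udwani, we then weight the objectives exponentially. We keep the weights inside the objective, so they are never released.

**The algorithm.** Guess $v\in\{1,2,4,\dots,2^{\lceil\log_2(kH)\rceil}\}$. Put $\bar f^j=\min\{f^j,v\}$, $\ell=1+\ln m$ and $\beta=\ell/(\gamma v)$. Define
$$\Phi(S)=\sum_je^{-\beta\bar f^j(S)},\qquad s(S)=-\frac1\beta\ln\Phi(S),\qquad w_j(S)=\frac{e^{-\beta\bar f^j(S)}}{\Phi(S)}.$$
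The soft minimum $s$ is monotone and has sensitivity one. Since $\bar f^j(S)=s(S)+\beta^{-1}\ln(1/w_j(S))$, we have
$$-\gamma v\le s(S)\le\min_j\bar f^j(S),\qquad\sum_jw_j(S)\bar f^j(S)\le s(S)+\gamma v.\tag{6}$$

For a public set $R$, let
$$F_R(A)=\frac1\beta\sum_jw_j(R)\big(1-e^{-\beta\bar f^j(A\mid R)}\big)=\frac{1-e^{-\beta(s(R\cup A)-s(R))}}\beta.$$
The first expression shows that $F_R$ is monotone and submodular, with singleton values at most $H$. The second shows that its sensitivity is at most two.

Let $k'=\lfloor\gamma^2k/\ell\rfloor$ and $J=\lfloor(k-\lceil\gamma k\rceil)/k'\rfloor$. Then $J\le2\ell/\gamma^2$ and $Jk'\ge(1-3\gamma)k$. All orderings below are those of Theorem 6, with unit costs and an empty starting set.

1. Order $V$ for the objective $\frac1m\sum_j\bar f^j$. Let $R$ be the first $\lceil\gamma k\rceil$ items.
2. Repeat $J$ times: order $V$ for the objective $F_R/2$, and add the first $k'$ items to $R$.

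Each ordering uses privacy parameters $\big(\varepsilon/(6(J+1)),\,\delta'/(J+1)\big)$, so $\nu=\tilde O(1/(\gamma^4\varepsilon))$. By composition, each guess is $(\varepsilon/6,\delta')$-DP. We combine the guesses by Lemma 9 with score $\min_jf^j$. The query bound follows from Theorem 8.

**Utility.** We may assume $\mathrm{OPT}>4k\nu$, since otherwise the claim is trivial. Consider a guess $v\in[\mathrm{OPT},2\,\mathrm{OPT}]$ and an optimal set $O$. With probability at least $1-\delta'$, inequality (5) holds for all $J+1$ orderings.

In step 1 the objective is at most $v$. Also $\kappa\ge1/2$ and $\nu\le v/k$. So (5) gives, for all $i$ and $j$,
$$\bar f^j(i\mid R)\le m\Big(\frac{2v}{\gamma k}+\nu\Big)\le\frac{3mv}{\gamma k}\le\frac\gamma\beta.\tag{7}$$
By submodularity, (7) remains true as $R$ grows.

Consider a repetition of step 2 that takes $R$ to $R'=R\cup B$. Put $x=s(R')-s(R)\ge0$ and $W=\mathrm{OPT}-\gamma v-4k\nu$. We claim that
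$$x\ge y\,\big(W-s(R')\big),\qquad\text{where }y=(1-6\gamma)k'/k.\tag{8}$$
We may assume $W>s(R')$.

If $\beta x\ge\gamma$, then $x\ge vk'/k$. Since $W-s(R')\le\mathrm{OPT}\le v$ by (6), the claim follows.

If $\beta x<\gamma$, then (7) gives
$$F_R(o\mid B)=\frac{e^{-\beta x}}\beta\sum_jw_j(R')\big(1-e^{-\beta\bar f^j(o\mid R')}\big)\ge(1-\gamma)^2\sum_jw_j(R')\,\bar f^j(o\mid R').$$
We sum over $o\in O$ and use submodularity, $\bar f^j(O)\ge\mathrm{OPT}$, and (6). This gives
$$k\max_iF_R(i\mid B)\ge(1-\gamma)^2\big(\mathrm{OPT}-\gamma v-s(R')\big).$$
Applying (5) to $F_R/2$, we obtain
$$x\ge F_R(B)\ge\kappa k'\Big(\max_iF_R(i\mid B)-2\nu\Big)\ge\kappa(1-\gamma)^2\,\frac{k'}k\,\big(W-s(R')\big).$$
This proves (8).

Inequality (8) says that $W-s(R')\le(W-s(R))/(1+y)$. After step 1 we have $W-s(R)\le\mathrm{OPT}$ by (6). Since $y\le\gamma$, the final set $S$ satisfies
$$W-s(S)\le e^{-(1-\gamma)yJ}\,\mathrm{OPT}\le e^{-(1-10\gamma)}\,\mathrm{OPT}\le\Big(\frac1e+10\gamma\Big)\mathrm{OPT}.$$
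Hence $\min_jf^j(S)\ge s(S)\ge(1-1/e-12\gamma)\mathrm{OPT}-4k\nu$. Lemma 9 completes the proof. ∎
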